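# A short proof of the convergence rate for a sparse reduction in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Zhao, Chen and Zhu estimate a sparse sufficient reduction by fitting a rank-constrained group LASSO to slice indicators, and they bound its error when the number of predictors, $p$, exceeds the sample size, $n$. This paper gives a short, self-contained proof of their main theorem. The restricted eigenvalue assumption is replaced by finitely many deterministic vectors, one for each sign pattern. A single elementary tail bound for a sample covariance then controls both the design and the residuals. No covering argument, empirical process theory or random matrix estimate is needed. The resulting bound holds for every minimizer and is sharper than the original one.

*Keywords:* Dual certificate; Group LASSO; Oracle inequality; Sliced inverse regression

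## 1 Introduction

When predictors outnumber observations, a regression analysis often begins by replacing them with a few linear combinations. Sliced inverse regression (Li 1991) finds such combinations without a parametric model for the response. Wang et al. (2015) recast it as a reduced-rank regression of the slice indicators on the predictors and added a group LASSO penalty. Their Theorem 2.1 bounds the error of the estimated reduction for $p\ge n$.

Their argument is the only proof of this theorem known to us. It localizes a minimizer within a cone, bounds singular values of the residual matrix after projection onto the selected predictors, and controls the number of selected predictors through the optimality conditions. It is supported by eleven supplementary lemmas. The same estimator was analyzed by Bunea et al. (2012) and She (2017), but for a fixed design and independent errors. Here the design is random and the residuals depend on it.

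A natural alternative is the basic inequality for the LASSO and the group LASSO (Bickel et al. 2009, Lounici et al. 2011). The closest work of this kind is Gaynanova (2020), who treated penalized optimal scoring with normally distributed classes. The main difficulty on this route is to transfer a restricted eigenvalue assumption from the population to the sample. For more than two classes, Gaynanova compared the two covariance matrices entry by entry, following van de Geer & Bühlmann (2009). That requires more than Wang et al. assume; see Remark 2.2. Sharper transfer theorems exist for vectors, but they rest on heavier tools: chaining bounds (Zhou 2009), reduction to low-dimensional subspaces or sparse vectors (Rudelson & Zhou 2013, Oliveira 2013), or truncated empirical processes (van de Geer & Muro 2014).

We use the basic inequality, and reduce the transfer to a finite union bound. For each sign pattern on the active set we construct one dual certificate from the *population* covariance matrix. These vectors are not random, so checking them on the sample involves only finitely many sample covariances. The residual term also consists of sample covariances, and one lemma handles both.

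The individual devices are not new. The duality between inequalities such as (3) below and certificates indexed by sign patterns appears in Juditsky & Nemirovski (2011), and She (2017) uses a matrix condition of the same additive form. That an approximate certificate suffices is familiar from Gross (2011). The passage from vectors to matrices by averaging is classical, and parallels results on null space properties by Foucart & Gribonval (2010) and Lai & Liu (2011). Our lemma is a Bernstein-type inequality, and the use of the hyperbolic cosine for vector sums goes back to Pinelis & Sakhanenko (1986). The contribution is the way these devices are combined. Everything needed is proved below.

Subsections 2.1 and 2.2 fix the notation and recall the estimator. Subsection 2.3 states the results, and Section 3 proves them.

## 2 Methodology

### 2.1 Notation

For a matrix $\mathbf M$, let $\|\mathbf M\|_F$ be its Frobenius norm and $\|\mathbf M\|_{2,1}$ the sum of the Euclidean norms of its rows. The trace inner product is $\langle\cdot,\cdot\rangle$. For an index set $\mathcal S$, the symbols $\boldsymbol v_{\mathcal S}$, $\mathbf M_{\mathcal S*}$ and $\mathbf M_{\mathcal S\mathcal S}$ denote the corresponding entries, rows and principal submatrix. The largest eigenvalue of a symmetric matrix is $\lambda_1(\cdot)$.

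### 2.2 A short review of the estimator

Let $(\boldsymbol x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(\boldsymbol X,Y)$. The predictor $\boldsymbol X\in\mathbb R^p$ has mean zero and non-singular covariance matrix $\boldsymbol\Sigma$, and $Y\in\{1,\dots,G\}$ is the sliced response. Put

$$\boldsymbol\ell=\{I(Y=1),\dots,I(Y=G)\}^\top,\qquad \mathbf B^0=\boldsymbol\Sigma^{-1}E(\boldsymbol X\boldsymbol\ell^\top).$$

Let $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf L\in\mathbb R^{n\times G}$ have rows $\boldsymbol x_i^\top$ and $\boldsymbol\ell_i^\top$. Let $\tilde{\mathbf X}$ be $\mathbf X$ with its columns centered, and set $\hat{\boldsymbol\Sigma}=\tilde{\mathbf X}^\top\tilde{\mathbf X}/n$.

Given $1\le d\le G$ and $\lambda>0$, the reduction $\tilde{\mathbf X}\mathbf B^0$ is estimated by $\tilde{\mathbf X}\hat{\mathbf B}$, where $\hat{\mathbf B}$ minimizes

$$Q_\lambda(\mathbf B)=\|\mathbf L-\tilde{\mathbf X}\mathbf B\|_F^2+2\lambda\|\mathbf B\|_{2,1}\tag{1}$$

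over $\mathfrak B_d=\{\mathbf B\in\mathbb R^{p\times G}:\operatorname{rank}(\mathbf B)\le d\}$. A minimizer exists because $\mathfrak B_d$ is closed and $Q_\lambda$ is continuous and coercive.

### 2.3 Theoretical properties

As in Wang et al. (2015), we assume throughout that

$$E\exp(t\,\boldsymbol v^\top\boldsymbol\Sigma^{-1/2}\boldsymbol X)\le\exp(\rho^2t^2/2)\quad\text{for all }t\in\mathbb R\text{ and }\|\boldsymbol v\|_2=1.\tag{2}$$

The constant $\rho$ is fixed, and we may take $\rho\ge1$. The distribution and the dimensions may otherwise vary with $n$.

Write $\sigma^2=\max_j\Sigma_{jj}$. Let $\rho_{\min}(q)$ and $\rho_{\max}(q)$ be the smallest and largest eigenvalues among all $\boldsymbol\Sigma_{\mathcal S\mathcal S}$ with $1\le|\mathcal S|\le q$. For integers $1\le q\le p$ and $m\ge1$, their restricted eigenvalue assumption is the following.

**Assumption RE$(q,m,\boldsymbol\Sigma)$.**

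$$K(q,m,\boldsymbol\Sigma)=\min\frac{\|\boldsymbol\Sigma^{1/2}\mathbf M\|_F}{\|\mathbf M_{\mathcal S*}\|_{2,1}}>0,$$

where the minimum is over $|\mathcal S|\le q$ and non-zero $\mathbf M\in\mathbb R^{p\times m}$ with $\|\mathbf M_{\mathcal S^c*}\|_{2,1}\le2\|\mathbf M_{\mathcal S*}\|_{2,1}$.

The theorem will be read off from a finite-sample inequality.

**Proposition 2.1.** *Let $\mathcal A$ be a fixed set of $q\ge1$ indices, and let $K>0$ satisfy*

$$\|\boldsymbol v_{\mathcal A}\|_1-\tfrac12\|\boldsymbol v_{\mathcal A^c}\|_1\le\|\boldsymbol\Sigma^{1/2}\boldsymbol v\|_2/K\quad\text{for all }\boldsymbol v\in\mathbb R^p.\tag{3}$$

*Put $c=(16\rho^2)^{-2}$, $\delta_1=\min\{1,\lambda/(15\sigma n)\}$ and $\delta_2=K/(10\sigma)$. Outside an event of probability at most*

$$6p\exp(-cn\delta_1^2)+6(p+1)2^q\exp(-cn\delta_2^2),\tag{4}$$

*every minimizer $\hat{\mathbf B}$ and every $\mathbf B\in\mathfrak B_d$ with $\mathbf B_{\mathcal A^c*}=\mathbf 0$ satisfy*

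$$\|\tilde{\mathbf X}\hat{\mathbf B}-\tilde{\mathbf X}\mathbf B^0\|_F\le\|\tilde{\mathbf X}\mathbf B-\tilde{\mathbf X}\mathbf B^0\|_F+\frac{4\lambda}{K\sqrt n}.\tag{5}$$

Now let $\mathbf B\in\mathfrak B_d$ be any non-random matrix. Let $\mathcal A$ and $\mathcal A_0$ index the non-zero rows of $\mathbf B$ and $\mathbf B^0$. Set

$$\tilde d=\min(2d,G),\qquad\tilde n=\frac{n}{\log(n)\log(p)},\qquad\tilde p=\min(dn,p),$$

and abbreviate

$$q=|\mathcal A|,\qquad K=K(q,\tilde d,\boldsymbol\Sigma),\qquad\kappa=\frac{\rho_{\max}(\tilde n)}{\rho_{\min}(\tilde n)},\qquad a_n=E\|\mathbf X\mathbf B-\mathbf X\mathbf B^0\|_F^2,$$

$$c_n=\sqrt{\frac{a_n}{K^2n}}+\frac{\sqrt{\lambda_1(\boldsymbol\Sigma_{\mathcal A_0\mathcal A_0})|\mathcal A_0|^2n}+\sqrt{\lambda_1(\boldsymbol\Sigma)\log(n)dGn}+\lambda}{K^2n}.$$

**Theorem 2.1.** *Suppose that $p\ge n$, that RE$(q,\tilde d,\boldsymbol\Sigma)$ holds, and that, as $n\to\infty$,*

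$$d=o(n^{1/2}),\qquad d=o\left\{\frac{K^2n}{\lambda_1(\boldsymbol\Sigma)}\right\},\qquad d^4q\log\frac pq=o\left\{\frac{K^2n}{\rho_{\max}(q)}\right\}.\tag{A1}$$

*Let $\lambda^2=C\kappa\,\rho_{\max}(\tilde p)\,d^2\log(n)\log(p)\,n$ for any fixed $C>0$. Then every minimizer $\hat{\mathbf B}$ satisfies*

$$\|\tilde{\mathbf X}\hat{\mathbf B}-\tilde{\mathbf X}\mathbf B^0\|_F^2=O_P\left(a_n+\frac{\lambda^2}{K^2n}\right).\tag{6}$$

*In particular,*

$$\|\tilde{\mathbf X}\hat{\mathbf B}-\tilde{\mathbf X}\mathbf B^0\|_F^2=O_P\left\{a_n+\frac{\lambda_1(\boldsymbol\Sigma_{\mathcal A_0\mathcal A_0})|\mathcal A_0|^2d}{\rho_{\min}(\tilde n)}+\kappa\log(n)dG+\kappa\log(n)dq\log(p)+\lambda c_n\right\}.\tag{7}$$

Theorem 2.1 of Wang et al. (2015) is statement (7), for some minimizer and for sufficiently large $C$. The proposition also permits a smaller penalty than theirs.

**Corollary 2.1.** *Suppose that $p\ge n$ and that the eigenvalues of $\boldsymbol\Sigma$ are bounded away from zero and infinity. Suppose also that $1\le\operatorname{rank}(\mathbf B^0)\le d$ and $|\mathcal A_0|(|\mathcal A_0|+\log p)=o(n)$. If $\lambda=C\sigma\sqrt{n\log p}$ with a fixed $C>240\rho^2$, then*

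$$\|\tilde{\mathbf X}\hat{\mathbf B}-\tilde{\mathbf X}\mathbf B^0\|_F^2=O_P(|\mathcal A_0|\log p).$$

**Remark 2.1.** Wang et al. also assume that $\boldsymbol X$ is elliptical, that $Y$ depends on $\boldsymbol X$ only through $\boldsymbol X_{\mathcal A_0}$, and that $|\mathcal A_0|\le n$ and $G<n$. The proof of the theorem uses none of these conditions. Ellipticity remains relevant for interpreting $\mathbf B^0$ in terms of the central subspace.

**Remark 2.2.** The entrywise comparison mentioned in Section 1 needs $\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|$ to be at most a small multiple of $K^2$. Condition (A1) does not ensure this. For example, let $\boldsymbol X$ be normal, $p=2n$ and $d$ fixed. Let $\boldsymbol\Sigma$ be block diagonal, with $2\times2$ blocks having unit variances and correlation $1-n^{-0.26}$. For even $q\asymp n^{0.26}$ we have $K^2=n^{-0.26}/q\asymp n^{-0.52}$. Then (A1) holds, but the entries of $\hat{\boldsymbol\Sigma}$ fluctuate on the larger scale $n^{-1/2}$.

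## 3 Proofs

Call a real random variable $W$ *tame* if $E\exp\{W^2/(4\rho^2)\}\le2$. Negatives and averages of tame variables are tame, the latter by convexity. Any $W$ with $|W|\le1$ is tame. So is $W=\boldsymbol u^\top\boldsymbol X$ whenever $EW^2\le1$: for an independent standard normal $g$, (2) gives

$$E\exp\{W^2/(4\rho^2)\}=E\exp\{gW/(\sqrt2\rho)\}\le E\exp(g^2/4)=\sqrt2.$$

**Lemma 3.1.** *Let $U\in\mathbb R$ and $\boldsymbol V\in\mathbb R^m$ have mean zero. Suppose that $U$ is tame and that $\boldsymbol\varepsilon^\top\boldsymbol V$ is tame for every $\boldsymbol\varepsilon\in\{-1,1\}^m$. For $n$ independent copies of the pair $(U,\boldsymbol V)$, put $\widehat{\operatorname{cov}}(U,\boldsymbol V)=n^{-1}\sum_i(U_i-\bar U)\boldsymbol V_i$. Then, for $0<\delta\le1$,*

$$\mathbb P\{\|\widehat{\operatorname{cov}}(U,\boldsymbol V)-E(U\boldsymbol V)\|_2>\delta\}\le6\exp(-cn\delta^2).$$

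**Proof of Lemma 3.1.** Put $t=\delta/(16\rho^2)\le1$. Let $4\rho^2\boldsymbol\xi$ be any one of $U\boldsymbol V$, $U$ and $\boldsymbol V$, and let $\boldsymbol\varepsilon$ be a sign vector of the same length. Then $\zeta=\boldsymbol\varepsilon^\top\boldsymbol\xi$ equals $WW'/(4\rho^2)$ for two tame variables, one of which may be the constant $1$. The arithmetic–geometric mean inequality gives

$$Ee^{|\zeta|}\le\tfrac12E\{e^{W^2/(4\rho^2)}+e^{W'^2/(4\rho^2)}\}\le2.$$

Expanding the exponential,

$$Ee^{t\zeta}\le1+tE\zeta+t^2E(e^{|\zeta|}-1)\le\exp(tE\zeta+t^2).$$

Hence $\boldsymbol S=\sum_i(\boldsymbol\xi_i-E\boldsymbol\xi)$ satisfies $E\exp(t\boldsymbol\varepsilon^\top\boldsymbol S)\le e^{nt^2}$.

Now average over all $\boldsymbol\varepsilon$. Odd powers of $\boldsymbol\varepsilon^\top\boldsymbol S$ average to zero. Its square averages to $\|\boldsymbol S\|_2^2$, so by Jensen's inequality its $2k$-th power averages to at least $\|\boldsymbol S\|_2^{2k}$. Therefore $E\cosh(t\|\boldsymbol S\|_2)\le e^{nt^2}$, and

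$$\mathbb P(\|\boldsymbol S\|_2>2nt)\le e^{nt^2}/\cosh(2nt^2)\le2e^{-nt^2}=2\exp(-cn\delta^2).$$

Thus, with probability at least $1-6\exp(-cn\delta^2)$, the sample means of $U\boldsymbol V$, $U$ and $\boldsymbol V$ all lie within $8\rho^2t=\delta/2$ of their expectations. In that case $\widehat{\operatorname{cov}}(U,\boldsymbol V)=\overline{U\boldsymbol V}-\bar U\bar{\boldsymbol V}$ lies within $\delta/2+\delta^2/4\le\delta$ of $E(U\boldsymbol V)$. ∎

**Proof of Proposition 2.1.**

*Step 1: the residuals.* Let $\boldsymbol\eta=\boldsymbol\ell-E\boldsymbol\ell-\mathbf B^{0\top}\boldsymbol X$. It has mean zero, and $E(\boldsymbol X\boldsymbol\eta^\top)=\mathbf 0$ by the definition of $\mathbf B^0$.

For a sign vector $\boldsymbol\varepsilon$ we have $|\boldsymbol\varepsilon^\top\boldsymbol\ell|=1$. The variable $\boldsymbol\varepsilon^\top\mathbf B^{0\top}\boldsymbol X$ is the $L_2$ projection of $\boldsymbol\varepsilon^\top\boldsymbol\ell$ onto the span of $X_1,\dots,X_p$, so its second moment is at most $1$. Hence $\boldsymbol\varepsilon^\top\boldsymbol\eta/3$ is an average of three tame variables, and is tame.

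Since $\tilde{\mathbf X}$ has centered columns, the $j$-th row of $\mathbf R=\tilde{\mathbf X}^\top(\mathbf L-\tilde{\mathbf X}\mathbf B^0)$ is $n\,\widehat{\operatorname{cov}}(X_j,\boldsymbol\eta)^\top$. Apply Lemma 3.1 with $\delta=\delta_1$ to the $p$ pairs $(X_j/\sigma,\boldsymbol\eta/3)$. Except with probability at most the first term of (4), every row of $\mathbf R$ has norm at most $3\sigma n\delta_1\le\lambda/5$. Consequently

$$\langle\mathbf R,\boldsymbol\Delta\rangle\le\frac\lambda5\|\boldsymbol\Delta\|_{2,1}\quad\text{for all }\boldsymbol\Delta\in\mathbb R^{p\times G}.\tag{8}$$

*Step 2: the certificates.* For each $\boldsymbol s\in\{-1,1\}^{\mathcal A}$, let $\boldsymbol w_{\boldsymbol s}$ minimize $\boldsymbol w^\top\boldsymbol\Sigma^{-1}\boldsymbol w$ over the box

$$\{\boldsymbol w\in\mathbb R^p:\ \boldsymbol w_{\mathcal A}=\boldsymbol s,\ \ |w_j|\le1/2\text{ for }j\notin\mathcal A\},$$

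and put $\boldsymbol u=\boldsymbol u_{\boldsymbol s}=\boldsymbol\Sigma^{-1}\boldsymbol w_{\boldsymbol s}$. First-order optimality gives $\boldsymbol u^\top\boldsymbol w_{\boldsymbol s}\le\boldsymbol u^\top\boldsymbol w$ for every $\boldsymbol w$ in the box. Choose $w_j=-\operatorname{sign}(u_j)/2$ for $j\notin\mathcal A$ and use (3):

$$\|\boldsymbol\Sigma^{1/2}\boldsymbol u\|_2^2=\boldsymbol u^\top\boldsymbol w_{\boldsymbol s}\le\|\boldsymbol u_{\mathcal A}\|_1-\tfrac12\|\boldsymbol u_{\mathcal A^c}\|_1\le\|\boldsymbol\Sigma^{1/2}\boldsymbol u\|_2/K.$$

So $W_{\boldsymbol s}=K\boldsymbol u_{\boldsymbol s}^\top\boldsymbol X$ has variance at most $1$, and is tame.

*Step 3: the design.* Applying (3) to a coordinate vector indexed in $\mathcal A$ gives $K\le\sigma$, so $\delta_2\le0.1$. Apply Lemma 3.1 with $\delta=\delta_2$ to the $(p+1)2^q$ pairs $(X_j/\sigma,W_{\boldsymbol s})$ and $(W_{\boldsymbol s},W_{\boldsymbol s})$. Except with probability at most the second term of (4), we have for all $\boldsymbol s$

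$$\|\hat{\boldsymbol\Sigma}\boldsymbol u_{\boldsymbol s}-\boldsymbol w_{\boldsymbol s}\|_\infty\le\sigma\delta_2/K=0.1,\qquad\boldsymbol u_{\boldsymbol s}^\top\hat{\boldsymbol\Sigma}\boldsymbol u_{\boldsymbol s}\le1.1/K^2.$$

Fix a sample for which these bounds and (8) hold. Given $\boldsymbol v\in\mathbb R^p$, choose $\boldsymbol s$ with $\boldsymbol s^\top\boldsymbol v_{\mathcal A}=\|\boldsymbol v_{\mathcal A}\|_1$. Then

$$0.9\|\boldsymbol v_{\mathcal A}\|_1-0.6\|\boldsymbol v_{\mathcal A^c}\|_1\le\boldsymbol v^\top\boldsymbol w_{\boldsymbol s}-0.1\|\boldsymbol v\|_1\le\boldsymbol v^\top\hat{\boldsymbol\Sigma}\boldsymbol u_{\boldsymbol s}\le\frac{\sqrt{1.1}\,\|\tilde{\mathbf X}\boldsymbol v\|_2}{K\sqrt n},$$

where the last step is the Cauchy–Schwarz inequality.

The inequality between the two outer terms holds for every $\boldsymbol v$. Substitute $\boldsymbol v=\boldsymbol\Delta\boldsymbol g$ and average over $\boldsymbol g\sim N(\boldsymbol 0,\mathbf I_G)$, keeping the sample fixed. We have $E|\boldsymbol a^\top\boldsymbol g|=\sqrt{2/\pi}\,\|\boldsymbol a\|_2$ and $E\|\tilde{\mathbf X}\boldsymbol\Delta\boldsymbol g\|_2\le\|\tilde{\mathbf X}\boldsymbol\Delta\|_F$. Since $\sqrt{1.1\pi/2}/0.3<5$, it follows that

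$$3\|\boldsymbol\Delta_{\mathcal A*}\|_{2,1}-2\|\boldsymbol\Delta_{\mathcal A^c*}\|_{2,1}\le\frac{5\|\tilde{\mathbf X}\boldsymbol\Delta\|_F}{K\sqrt n}\quad\text{for all }\boldsymbol\Delta\in\mathbb R^{p\times G}.\tag{9}$$

*Step 4: the basic inequality.* Put $\boldsymbol\Delta=\hat{\mathbf B}-\mathbf B$, $\hat r=\|\tilde{\mathbf X}(\hat{\mathbf B}-\mathbf B^0)\|_F$ and $r=\|\tilde{\mathbf X}(\mathbf B-\mathbf B^0)\|_F$. Since $\mathbf B_{\mathcal A^c*}=\mathbf 0$,

$$\|\mathbf B\|_{2,1}-\|\hat{\mathbf B}\|_{2,1}\le\|\boldsymbol\Delta_{\mathcal A*}\|_{2,1}-\|\boldsymbol\Delta_{\mathcal A^c*}\|_{2,1}.$$

Expand $Q_\lambda(\hat{\mathbf B})\le Q_\lambda(\mathbf B)$, then use (8), (9) and $\|\tilde{\mathbf X}\boldsymbol\Delta\|_F\le\hat r+r$:

$$\begin{aligned}\hat r^2-r^2&\le2\langle\mathbf R,\boldsymbol\Delta\rangle+2\lambda(\|\mathbf B\|_{2,1}-\|\hat{\mathbf B}\|_{2,1})\\&\le\frac{4\lambda}5\left(3\|\boldsymbol\Delta_{\mathcal A*}\|_{2,1}-2\|\boldsymbol\Delta_{\mathcal A^c*}\|_{2,1}\right)\le\frac{4\lambda}{K\sqrt n}(\hat r+r).\end{aligned}$$

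If $\hat r+r=0$, then (5) is trivial. Otherwise divide by $\hat r+r$. ∎

**Proof of Theorem 2.1.** First, (3) holds with $K=K(q,\tilde d,\boldsymbol\Sigma)$. Indeed, if its left side is positive, then $\|\boldsymbol v_{\mathcal A^c}\|_1<2\|\boldsymbol v_{\mathcal A}\|_1$. Assumption RE applied to $\mathbf M=(\boldsymbol v,\boldsymbol 0,\dots,\boldsymbol 0)$ then gives $\|\boldsymbol v_{\mathcal A}\|_1\le\|\boldsymbol\Sigma^{1/2}\boldsymbol v\|_2/K$.

Next we show that (4) tends to zero. Taking $\boldsymbol v$ in (3) to be the indicator vector of $\mathcal A$ gives $q\le\lambda_1(\boldsymbol\Sigma)/K^2$, which is $o(n)$ by (A1). Since $p\ge n$, eventually $q\le p/e$. Then $q\log(p/q)\ge\max(q,\log p)$, because $x\log(p/x)$ increases on $[1,p/e]$. As $\sigma^2\le\rho_{\max}(q)$, the last part of (A1) yields

$$q+\log p=o(K^2n/\sigma^2)=o(n\delta_2^2).$$

In particular, $\log p=o(n)$. Also, $\kappa\ge1$ and $\rho_{\max}(\tilde p)\ge\sigma^2$, so

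$$n\delta_1^2\ge\min\{n,\ C\log(n)\log(p)/225\},$$

and hence $\log p=o(n\delta_1^2)$. Both terms of (4) therefore tend to zero.

Centering does not increase the Frobenius norm. So (5) shows that, with probability tending to one,

$$\|\tilde{\mathbf X}\hat{\mathbf B}-\tilde{\mathbf X}\mathbf B^0\|_F^2\le2\|\mathbf X\mathbf B-\mathbf X\mathbf B^0\|_F^2+\frac{32\lambda^2}{K^2n}.$$

Markov's inequality gives (6). Finally, (7) follows because $\lambda^2/(K^2n)\le\lambda c_n$ and its remaining terms are non-negative. ∎

**Proof of Corollary 2.1.** Use Proposition 2.1 with $\mathbf B=\mathbf B^0$, $\mathcal A=\mathcal A_0$ and $K^2=\rho_{\min}(p)/q$. Condition (3) follows from $\|\boldsymbol v_{\mathcal A}\|_1\le\sqrt q\,\|\boldsymbol v\|_2$. Since $n\delta_2^2\asymp n/q$, we have $q+\log p=o(n\delta_2^2)$. For large $n$ we also have $cn\delta_1^2=\{C/(240\rho^2)\}^2\log p$. Thus (4) tends to zero, and (5) gives the claim. ∎
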